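# Strong Regret in Assistive Dueling Bandits: Tight Bounds for Users Who Have to Learn

Claude

*Autonomous unpublished manuscript*

## Abstract

In an assistive dueling bandit, an assistant shows pairs of arms, repeats allowed, to a no-regret human and observes only her choices. Bedaywi et al. [2026] showed that for a human with regret $t^\alpha$, the optimal **strong regret**, which charges for both arms shown, has order $T^{1/(2-\alpha)}$. This is $T^{2/3}$ even for a $\sqrt t$-regret human.

We determine how far this rate can be improved under two conditions. The human follows one policy with high-probability regret $\tilde O(t^\alpha)$ on every instance, where $\alpha\in[1/2,1)$, and some optimal arm has reward variance at least $\sigma^2$, where $\sigma\in(0,1/4]$. With $K$ arms and known $T,\alpha,\sigma$, the minimax strong regret is, up to logarithmic factors,
$$K\min\Big\{(T/K)^{\frac1{2-\alpha}},\ \sigma^{-\frac{1-\alpha}{\alpha}}(T/K)^{\frac{3\alpha-1}{2\alpha}}\Big\}.$$
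At $\alpha=1/2$ this is $\min\{K^{1/3}T^{2/3},\sqrt{KT}/\sigma\}$, so reward noise helps the assistant. For fixed $\sigma$, the earlier exponent can be improved exactly when $\alpha<2/3$. The lower bound holds even if the assistant knows the human's policy. When $\alpha$ and $\sigma$ are unknown, we characterize all achievable trade-offs up to logarithmic factors. In particular, no assistant attains the optimal exponent for two different learning rates.

## 1 Introduction

A system that learns from human choices must eventually stop asking about options that the user dislikes. Suppose a music service keeps offering a jazz playlist next to a listener's usual one, and she rarely picks it. She may have found that jazz is not for her, or she may not yet have noticed that she slightly prefers it. Keeping the playlist wastes a slot in the first case, and removing it is a permanent mistake in the second.

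The assistive dueling bandit of Bedaywi et al. [2026] captures this problem. An assistant picks two of $K$ arms, a no-regret human pulls one, and only the human sees the reward. If only the pulled arm is charged, a $\sqrt t$-regret human can be assisted at the usual bandit rate $\tilde O(\sqrt{KT})$, without knowledge of her learning rate. If both displayed arms are charged, they prove that the optimal rate is $T^{2/3}$ and that explore-then-commit attains it.

In their lower bound, the optimal arm is noiseless and the human's behavior is specified separately for each instance. A person who must discover her preferences from noisy experience has less freedom. This leads to our question.

*How much better can an assistant do when the human has to learn from the rewards she sees?*

**What a Learner Reveals.** The answer comes from comparing two sample counts, which we first do informally. A human with regret $n^\alpha$ cannot overlook an advantage much larger than $n^{\alpha-1}$ for $n$ rounds. Before she dismisses an optimal arm of variance $\sigma^2$, she must therefore try it about $\sigma^2n^{2-2\alpha}$ times. On the other hand, she can afford only about $n^\alpha/\Delta$ pulls of an arm with gap $\Delta$. The assistant sees these counts, and they separate once
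$$\Delta\gg n^{3\alpha-2}/\sigma^2 .$$
The right side tends to zero precisely when $\alpha<2/3$.

**Matching Bounds.** We turn this comparison into an elimination rule and add it to the tournament algorithm of Bedaywi et al. [2026]. Our lower bound shows that no other use of the human's choices does more than a polylogarithmic factor better. It constructs humans who have low regret on every instance, yet with high probability make identical choices when an arm is clearly bad and when it is narrowly the best.

All of our results concern humans with high-probability regret $\tilde O(t^\alpha)$ on every instance, for $\alpha\in[1/2,1)$, and instances with a noisy optimal arm. For this class we obtain the following.

- We find the minimax strong regret in $K$, $T$, $\alpha$ and $\sigma$, up to logarithmic factors (Corollary 1).
- For $\alpha<2/3$, the same assistant has polylogarithmic regret on each fixed instance. For $\alpha\ge2/3$, such a guarantee forces nearly linear worst-case regret (Corollary 2).
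- We find the price of not knowing $\alpha$ or $\sigma$ (Theorem 4.3 and Corollaries 3 and 4). For example, at $\alpha=1/2$ regret $\tilde O(\sqrt{KT}/\sigma^2)$ is possible without knowing $\sigma$.

## 2 Related Work

The closest work is Appendix D of Bedaywi et al. [2026]. It proves an $\Omega(T^{1/(2-\alpha)})$ lower bound on strong regret for two arms and a $\tilde O(K(T/K)^{1/(2-\alpha)})$ upper bound for $K$ arms. Our upper bound is consistent with their lower bound because it covers a smaller class of humans and instances. Our lower bounds apply to their model as well. Taking $\sigma$ small shows that their dependence on $K$ is tight up to logarithms for $\alpha\ge1/2$. The phases and winning sets in our algorithm are theirs. Chan et al. [2019] introduced an earlier model of assisting a bandit learner.

The idea that exploration leaks information about rewards is central to the inverse bandit problem of Guo et al. [2022]. They estimate gaps from the actions of a known UCB or elimination algorithm. They also note that explore-then-commit, with regret $T^{2/3}$, defeats such estimation. Petriconi et al. [2026] recover a demonstrator's internal gap estimates, and Yao et al. [2022] identify the best arm from a user who follows a specified confidence-interval rule. Our assistant knows only a regret bound. Abdel Sadek et al. [2026] point out that a no-regret learner need not explore, since she might commit to the best action at once. Requiring one policy to work on every instance excludes this behavior.

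Our elimination rule rests on the change-of-measure argument of Lai and Robbins [1985]. Simchi-Levi et al. [2022] use such arguments to bound regret tails, and the fallback policy in our lower bound adapts their light-tailed exploration bonus. The exponent $2/3$ is also the known limit for exploration that ignores rewards [Babaioff et al., 2009, Devanur and Kakade, 2009]. Trade-offs between unknown parameters, similar in form to ours, arise for unknown smoothness in continuum-armed bandits [Locatelli and Carpentier, 2018, Hadiji, 2019].

## 3 Preliminaries

### 3.1 Notation

Throughout, $K\ge2$ and $T\ge\max\{K,32\}$. We fix a constant $C\ge300$. The assistant knows $K$, $T$ and $C$. Constants in $O(\cdot)$ may depend on $C$ and on any quantities declared fixed, and $\tilde O(\cdot)$ also hides powers of $\log T$.

### 3.2 The Setting

An instance $\mathcal D$ gives each arm $i\in[K]$ a reward distribution $\mathcal D_i$ on $[0,1]$, with mean $\mu_i$ and gap $\Delta_i=\max_k\mu_k-\mu_i$. In round $t\le T$:

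1. The assistant shows a slate $(a_t,b_t)\in[K]^2$.
2. The human pulls $i_t\in\{a_t,b_t\}$ and sees a fresh sample from $\mathcal D_{i_t}$.
3. The assistant sees $i_t$ only.

As in the strong regret results of Bedaywi et al. [2026], $a_t=b_t$ is allowed. Both players may randomize.

**Definition 1 (Strong Regret).** *The strong regret is $R_{\rm strong}=\sum_{t=1}^T(\Delta_{a_t}+\Delta_{b_t})$.*

**Pairwise Statistics.** Through round $t$, let $N_t(i,j)$ count the showings of the pair $\{i,j\}$, and let $N_t(i\succ j)$ count those in which $i$ was pulled. Let $P_t(i)$ count all pulls of $i$, on any slate. For distinct arms with $\mu_i\ge\mu_j$, the human's regret on the pair is $\Gamma_t(i,j)=(\mu_i-\mu_j)N_t(j\succ i)$.

### 3.3 The Human Model

A human policy chooses an arm using the current slate, her past slates, choices and rewards, and private randomness. It may depend on $K$ and $T$ and may share information between pairs. It does not receive $\mathcal D$ as input.

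**Definition 2 ($\alpha$-Learner).** *A human policy is an $\alpha$-learner if, for every instance, assistant, pair $\{i,j\}$, time $t\le T$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\Gamma_t(i,j)\le C\,N_t(i,j)^\alpha\log(T/\delta).$$

This is the $g$-rationality of Bedaywi et al. [2026] with $g(n,\delta)=Cn^\alpha\log(T/\delta)$, required of a single policy on all instances. Running the policy of Lemma 2 separately on each pair gives a $1/2$-learner.

**Definition 3 (Types).** *A type is a pair $p=(\alpha,\sigma)\in[1/2,1)\times(0,1/4]$. A scenario of type $p$ consists of an $\alpha$-learner and an instance in which some optimal arm $i^*$ has variance at least $\sigma^2$. For an assistant $\pi$, let $R_p(\pi)$ be the supremum of $\mathbb E[R_{\rm strong}]$ over scenarios of type $p$.*

Define the human's precision after $n$ comparisons by
$$\varepsilon_\alpha(n)=128\,C\log(T)\,n^{\alpha-1}.$$
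Let $\mathcal E$ be the event that the inequality in Definition 2 holds with $\delta=T^{-7}$ for all pairs and times. On every instance, $\Pr(\mathcal E)\ge1-T^{-4}$. On $\mathcal E$,
$$N_t(i,j)\le4n\quad\Longrightarrow\quad\Gamma_t(i,j)\le n\,\varepsilon_\alpha(n)/4.\tag{1}$$

## 4 Optimal Assistants for Strong Regret

We proceed in four steps. Section 4.1 shows that a learner cannot dismiss a noisy optimal arm after few pulls. Section 4.2 builds an assistant on this fact. Section 4.3 gives the matching lower bound, and Section 4.4 derives explicit rates.

### 4.1 Pull Counts as Certificates

**Lemma 1 (An Optimal Arm Cannot Be Dismissed Cheaply).** *Fix an assistant, a scenario of type $(\alpha,\sigma)$, and $n\ge1$. With probability at least $1-3/T^2$, there are no $t\le T$ and $j\ne i^*$ such that*
$$N_t(i^*,j)\le4n,\qquad N_t(j\succ i^*)\ge n/2,\qquad P_t(i^*)\,\varepsilon_\alpha(n)^2+2\varepsilon_\alpha(n)\le\sigma^2 .$$

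*Proof.* Let $B$ be the event that such $t$ and $j$ exist. Write $\varepsilon=\varepsilon_\alpha(n)$, and let $v\ge\sigma^2$ be the variance of $i^*$. We may assume $\varepsilon\le\sigma^2/2$, since otherwise $B$ is empty.

Form an instance $\mathcal D'$ by reweighting $\mathcal D_{i^*}$ with the density $1+u(x)$, where $u(x)=\varepsilon(x-\mu_{i^*})/v$. This is valid because $\mathbb Eu=0$ and $|u|\le1/2$. It raises the mean of $i^*$ by $\varepsilon$. Under $\mathcal D'$, the event $B$ implies $\Gamma_t(i^*,j)\ge n\varepsilon/2$, which contradicts (1). The human is an $\alpha$-learner on $\mathcal D'$ too, so $\Pr'(B)\le T^{-4}$.

Draw the successive rewards $X_1,X_2,\dots$ of $i^*$ in advance, and let $m=\lfloor\sigma^2/\varepsilon^2\rfloor$. The event $B$ is determined by $X_1,\dots,X_m$, the other arms' rewards and the players' randomness. Hence $\Pr(B)=\mathbb E'[Z\mathbf 1_B]$ with $Z=\prod_{k\le m}(1+u(X_k))^{-1}$. Since $(1+u)^{-1}\le1-u+2u^2$ for $|u|\le1/2$,
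$$\mathbb E'[Z^2]=\Big(\mathbb E\frac1{1+u(X_1)}\Big)^m\le(1+2\varepsilon^2/v)^m\le e^2 .$$
By Cauchy–Schwarz, $\Pr(B)\le e\sqrt{\Pr'(B)}\le3/T^2$. ∎

### 4.2 Elimination by Pull Counts

A *match* of length $n$ shows a pair $n$ times. The arm pulled more often in that match wins, with ties broken arbitrarily. A *knock-out tournament* repeatedly pairs up the remaining arms, with a bye if needed, and keeps the winners until one arm is left.

The algorithm takes a set $\mathcal P$ of possible types and a deadline $N_p$ for each. Until the match length reaches $N_p$, it removes an arm only if Lemma 1 justifies doing so for type $p$.

> **Algorithm 1** Tournaments with Pull-Count Elimination
>
> **Require:** A set of types $\mathcal P$ and deadlines $N_p\in[1,T/K]$ for $p\in\mathcal P$.
>
> Set $A_0=W_0=[K]$. For $s=0,1,\dots$, until round $T$, do the following. If $A_s=\{i\}$, show $(i,i)$ in all remaining rounds. Otherwise run phase $s$, with matches of length $n=2^s$.
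>
> **Step 1: Find a Champion.** Run a knock-out tournament on $W_s$. Call its winner $c_s$.
>
> **Step 2: Challenge the Champion.** Match $c_s$ against each $j\in A_s\setminus\{c_s\}$. Let $W_{s+1}$ consist of $c_s$ and the arms that beat it in this step.
>
> **Step 3: Eliminate.** Let $t$ be the current round. Obtain $A_{s+1}$ from $A_s$ by removing each $j\notin W_{s+1}$ such that
> $$P_t(j)\,\varepsilon_\alpha(n)^2+2\varepsilon_\alpha(n)\le\sigma^2\quad\text{for every }p=(\alpha,\sigma)\in\mathcal P\text{ with }N_p>n.$$

Respecting the deadline of type $p=(\alpha,\sigma)$ has a cost even when the human's true rate is some other $\beta$. The cost per arm of a deadline $N$ is described by the increasing function
$$\phi_{p,\beta}(N)=\min\{N,\ N^{2\alpha+\beta-1}/\sigma^2\}.$$

**Theorem 4.1 (Upper Bound).** *For every $q=(\beta,\varsigma)\in\mathcal P$, Algorithm 1 satisfies*
$$R_q\le O(\log^5T)\Big(T\,N_q^{\beta-1}+K\sup_{p\in\mathcal P}\phi_{p,\beta}(N_p)\Big).$$

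The proof is in Appendix B.

### 4.3 A Matching Lower Bound

Every assistant faces the same trade-off between these two terms.

**Theorem 4.2 (Lower Bound).** *Let $p=(\alpha,\sigma)$ and $q=(\beta,\varsigma)$ be types, and let $N\in[1,T/2]$. There are a $\beta$-learner $H$ and an $\alpha$-learner $H'$ such that every assistant satisfies at least one of the following.*

1. *With $H$, its expected strong regret is at least $K\phi_{p,\beta}(N)/20$ on the instance whose rewards are uniform on $\{\mu_i-\varsigma,\mu_i+\varsigma\}$, where $\mu_1=\frac12$ and $\mu_i=\frac12-\frac{\phi_{p,\beta}(N)}{4N}$ for $i\ge2$. This is a scenario of type $q$.*
2. *With $H'$, its expected strong regret is at least $TN^{\alpha-1}/10$ in some scenario of type $p$.*

*When $p=q$, we can take $H=H'$.*

The proof is in Appendix A. Taking $p=q$ and $N=T/K$, and using $\phi_{p,\alpha}(N)\ge N^\alpha$, gives for every assistant $\pi$
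$$20R_p(\pi)\ge K(T/K)^\alpha\ge K.\tag{2}$$

Together, the two theorems show that designing an assistant amounts to choosing deadlines.

**Theorem 4.3 (Every Achievable Trade-off).** *For every set of types $\mathcal P$ and every assistant $\pi$, there are deadlines with which Algorithm 1 satisfies $R_q\le O(\log^5T)\,R_q(\pi)$ for all $q\in\mathcal P$ simultaneously.*

*Proof.* For $p=(\alpha,\sigma)$, set
$$N_p=\max\big\{1,\ (T/(20R_p(\pi)))^{1/(1-\alpha)}\big\}.$$
Then $N_p\le T/K$ by (2), and $TN_p^{\alpha-1}\le20R_p(\pi)$.

Fix $q=(\beta,\varsigma)$. If $N_p>1$, then $R_p(\pi)=TN_p^{\alpha-1}/20$. The second alternative of Theorem 4.2 fails, so $K\phi_{p,\beta}(N_p)\le20R_q(\pi)$. If $N_p=1$, the same inequality follows from (2). Now apply Theorem 4.1. ∎

### 4.4 Explicit Rates

The following corollaries are proved in Appendix C. Statements about $T\to\infty$ refer to a family of assistants, one for each horizon.

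**Corollary 1 (Minimax Strong Regret).** *For a type $p=(\alpha,\sigma)$, let*
$$V=K\min\Big\{(T/K)^{\frac1{2-\alpha}},\ \sigma^{-\frac{1-\alpha}\alpha}(T/K)^{\frac{3\alpha-1}{2\alpha}}\Big\}.$$
*Then $V/20\le\inf_\pi R_p(\pi)\le O(\log^5T)\,V$. The lower bound holds even if the assistant is told the human's policy.*

For fixed $K$ and $\sigma$, the optimal exponent of $T$ is therefore
$$\rho^*(\alpha)=\begin{cases}\dfrac{3\alpha-1}{2\alpha},&1/2\le\alpha\le2/3,\\[2mm]\dfrac1{2-\alpha},&2/3\le\alpha<1.\end{cases}$$
On a fixed instance, the change at $2/3$ is more abrupt.

**Corollary 2 (The Threshold at $2/3$).** *Fix $K$ and a type $p=(\alpha,\sigma)$, and let $T\to\infty$.*

1. *Suppose $\alpha<2/3$. On each fixed instance with an optimal arm of variance at least $\sigma^2$, the assistant from Corollary 1 has expected strong regret $O((\log T)^{4/(2-3\alpha)})$, uniformly over $\alpha$-learners.*
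2. *Suppose $\alpha\ge2/3$. There is a fixed such instance, with means $(\frac12,\frac14,\dots,\frac14)$, on which expected strong regret $T^{o(1)}$, uniformly over $\alpha$-learners, forces $R_p\ge T^{1-o(1)}$.*

For the regret of pulled arms, Bedaywi et al. [2026] give one assistant that is nearly optimal at every learning rate. No such assistant exists for strong regret.

**Corollary 3 (Unknown Learning Rate).** *Fix $K$, $\sigma\in(0,1/4]$, a set $I\subseteq[1/2,1)$ and a function $\rho:I\to[0,1]$. An assistant can achieve $R_{(\alpha,\sigma)}=\tilde O(T^{\rho(\alpha)})$ for all $\alpha\in I$ if and only if*
$$\frac{1-\rho(\alpha)}{1-\alpha}\cdot\min\{1,\ 2\alpha+\beta-1\}\le\rho(\beta)\qquad\text{for all }\alpha,\beta\in I.\tag{3}$$
*In particular, no assistant attains $\rho^*$ at two different rates.*

Knowledge of $\sigma$ is not needed for $\sqrt T$ regret, although it improves the dependence on $\sigma$.

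**Corollary 4 (Unknown Noise).** *Let $U_\sigma=\min\{K^{1/4}T^{3/4},\sqrt{KT}/\sigma^2\}$. A single assistant achieves $R_{(1/2,\sigma)}=\tilde O(U_\sigma)$ for all $\sigma\in(0,1/4]$. Conversely, if $R_{(1/2,1/4)}(\pi)\le\Lambda\sqrt{KT}$ with $\Lambda\ge1$, then $R_{(1/2,\sigma)}(\pi)\ge U_\sigma/(420\Lambda)$ for all such $\sigma$.*

## 5 Discussion

A regret guarantee limits how often a human pulls a bad arm. When it holds on every instance, it also limits how rarely she can pull a noisy optimal arm that she keeps declining. Using both limits lowers the strong regret of assisting a $\sqrt t$-regret learner from $T^{2/3}$ to $\sqrt T$, at any fixed noise level. The improvement shrinks as the learner slows and vanishes at regret $t^{2/3}$.

Several questions remain. Our bounds differ by a factor of $\log^5T$, which we have not optimized. The upper bound uses the human's high-probability guarantee and does not cover a guarantee that holds only in expectation. We also allow repeated arms in a slate. With distinct arms the assistant must find the second-best arm as well, and we have not determined the optimal rate for that problem.

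## A Lower Bounds

The humans in this section follow a fixed script while their rewards agree with a prior hypothesis, and switch to an ordinary bandit algorithm otherwise. We first show that suitable scripts have low regret on every instance. We then find one script that suits instances with different optimal arms. Throughout, $\ell=\log(T/\delta)\ge1$.

### A.1 A Fallback Policy

**Lemma 2.** *On two arms, consider the policy that at step $n$ maximizes $\hat\mu_i+\sqrt n/m_i$. Here $m_i$ and $\hat\mu_i$ are the number and mean of the previous rewards of arm $i$, and an unpulled arm has infinite index. For every $\delta\in(0,1)$, with probability at least $1-4\delta/T$, its regret is at most $5\ell\sqrt n$ for all $n\le T$.*

*Proof.* Let the gap be $d>0$. By Hoeffding's inequality, with probability at least $1-4Te^{-2\ell}\ge1-4\delta/T$, the mean of the first $m$ rewards of either arm has error at most
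$$\sqrt{\ell/m}\le d/4+\ell/(dm)\qquad\text{for all }m\le T.$$
Let $k\le n$ be the last step at which the worse arm is pulled. If $\sqrt k<\ell/d$, the regret is at most $kd\le\ell\sqrt k$.

Otherwise, at step $k$ the better arm has index at least $\max_i\mu_i-d/4$. The worse arm, after $m\geq1$ pulls, has index at most $\max_i\mu_i-3d/4+2\sqrt k/m$. So it had at most $4\sqrt k/d$ previous pulls, and the regret is at most $4\sqrt k+1$. ∎

### A.2 Scripted Humans

Fix a pair $a<b$. A *script* is a fixed sequence of choices in which $b$ occurs $m(n)\le n/2$ times among the first $n$.

A *hypothesis* consists of centers $\theta_a,\theta_b\in[1/4,3/4]$, a width $w\in(0,1/4]$ and an expiry $\tau\in[1,\infty]$. It is *alive* after $n$ scripted pulls if $n\le\tau$ and, for each $i\in\{a,b\}$, the rewards received from $i$ on this pair pass two tests:

- All of them lie in $[\theta_i-w,\theta_i+w]$.
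- For every $m\ge1$ reached so far, the mean of the first $m$ is within $4w\sqrt{\log(T)/m}$ of $\theta_i$.

A *scripted human* has one script and at most four hypotheses for each pair. On that pair, she follows the script as long as some hypothesis is alive. After that she runs a fresh copy of the policy in Lemma 2. She ignores rewards from slates with a repeated arm.

We generate rewards from independent sequences drawn in advance, one for each pair, arm and stage (scripted or fallback). This does not change the law of the interaction. Her $n$th choice on a pair then does not depend on the assistant.

**Definition 4 (Safe Hypotheses).** *Let $\gamma\in[1/2,1)$, $d=\theta_a-\theta_b$ and $z(n)=\max\{4d,n^{\gamma-1}\}$. A hypothesis is $\gamma$-safe for the script if, for all integers $2\le n\le\tau$:*

- *(S1) $m(n)d\le2n^\gamma$ and $-nd\le n^\gamma$.*
- *(S2) Either $m(n)\ge n/4$, or $m(n)\ge\frac12n^{1-\gamma}\big(1+w^2/z(n)\big)$.*

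The first condition makes the script affordable when the hypothesis is true. The second makes it explore enough to detect a costly error in the hypothesis.

**Lemma 3.** *A scripted human whose hypotheses are all $\gamma$-safe is a $\gamma$-learner.*

*Proof.* Fix an arbitrary instance, a pair $a<b$ and $\delta\in(0,1)$.

We first show that a hypothesis that is still alive is nearly correct. Fix a hypothesis and an arm $i\in\{a,b\}$. For a reward $X$ of $i$, let $Y$ be its projection onto $[\theta_i-w,\theta_i+w]$, and let $\eta=\Pr(X\ne Y)$. Then $|\mu_i-\mathbb EY|\le\eta$. Consider two bad events.

- The first $m$ rewards all lie in the interval, for some $m$ with $\eta m>\ell$. This has probability at most $e^{-\ell}=\delta/T$.
- The mean of the first $m$ projections differs from $\mathbb EY$ by more than $2w\sqrt{\ell/m}$, for some $m\le T$. By Hoeffding's inequality, this has probability at most $2Te^{-2\ell}\le2\delta/T$.

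Exclude these events for both arms and all hypotheses, and exclude the failure event of Lemma 2. The total probability excluded is at most $28\delta/T\le\delta$. Now, whenever a hypothesis is alive and arm $i$ has produced $m\ge1$ rewards,
$$|\mu_i-\theta_i|\le r(m):=\ell/m+6w\sqrt{\ell/m}.$$

Suppose a hypothesis is alive after $n\ge2$ scripted pulls. Write $m=m(n)$, which is positive by (S2), and $z=z(n)$. Both arms have at least $m$ samples, so $|\mu_a-\mu_b-d|\le2r(m)$. We bound the regret of these $n$ pulls in three cases.

1. **$\mu_a\ge\mu_b$.** By (S1), the regret is at most
$$m(d+2r(m))\le2n^\gamma+2\ell+3\sqrt{\ell n}\le7\ell n^\gamma .$$
2. **$\mu_a<\mu_b$ and $m\ge n/4$.** By (S1), the regret is at most
$$n(2r(m)-d)\le8\ell+6\sqrt{\ell n}+n^\gamma\le15\ell n^\gamma .$$
3. **$\mu_a<\mu_b$ and $m<n/4$.** The AM–GM inequality gives $12w\sqrt{\ell/m}\le z/4+144w^2\ell/(zm)$. With (S2),
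$$2r(m)\le\frac z4+\frac{144\ell(1+w^2/z)}m\le\frac z4+288\ell n^{\gamma-1}.$$
Also $n(z/4-d)\le2n^\gamma$, by (S1) and the definition of $z$. The regret is thus at most $n(2r(m)-d)\le290\ell n^\gamma$.

The bound $290\ell n^\gamma$ is trivial for $n\le1$. Some hypothesis is alive just before every scripted pull, and the latest such pull adds at most $1$. So for all $1\le n\le T$ at once, the regret over the first $n$ showings is at most
$$290\ell n^\gamma+1+5\ell\sqrt n\le C\ell n^\gamma .$$
In particular this holds at $n=N_t(a,b)$, whatever the assistant does. ∎

### A.3 Proof of Theorem 4.2

**The instances.** Set
$$\xi=\tfrac14N^{\alpha-1},\qquad D=\frac{\phi_{p,\beta}(N)}{4N}=\tfrac14\min\{1,\ N^{2\alpha+\beta-2}/\sigma^2\}.$$
Since $\alpha+\beta\ge1$, we have $\xi\le D\le1/4$. Define $K$ instances.

- In $\mathcal D^1$, arm $1$ has mean $1/2$ and all others have mean $1/2-D$. Rewards are $\mu_i\pm\varsigma$ with equal probability.
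- In $\mathcal D^j$ for $j\ge2$, arm $1$ has mean $1/2$, arm $j$ has mean $1/2+\xi$, and all others have mean $1/2-\xi$. Rewards are $\mu_i\pm\sigma$ with equal probability.

**The scripts.** On pairs that do not contain arm $1$, let $m(n)=\lfloor n/2\rfloor$. On pairs $\{1,b\}$, let $m(n)=\lfloor\min\{n/2,M(n)\}\rfloor$, where
$$M(n)=\sqrt n/D+\sigma^2n^{1-\alpha}\min\{n,N\}^{1-\alpha}.$$
The function $\min\{n/2,M(n)\}$ is concave and nondecreasing, vanishes at $0$, and is at most $n/2$. Its increments therefore lie in $[0,1/2]$, so $m$ defines a script. For $n\ge2$, either $m(n)\ge n/4$ or $m(n)\ge M(n)/2$.

We claim that for $n\ge1$,
$$\xi M(n)\le2\sqrt n,\qquad DM(n)\le2n^\beta.\tag{4}$$
The first inequality follows from $\xi\le D$ and $\xi N^{1-\alpha}\le1$. For the second, put $k=\min\{n,N\}$. Since $1-\alpha-\beta\le0$,
$$D\sigma^2n^{1-\alpha}k^{1-\alpha}\le n^\beta\cdot D\sigma^2k^{2-2\alpha-\beta}.$$
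The factor $D\sigma^2k^{2-2\alpha-\beta}$ is monotone in $k$ and is at most $1$ at both $k=1$ and $k=N$. This proves (4).

**The humans.** Each instance induces a hypothesis on each pair. Its centers are the two means, and its width is $\varsigma$ for $\mathcal D^1$ and $\sigma$ otherwise. Its expiry is $N$ if the instance is $\mathcal D^j$ with $j\ge2$ and the pair contains $j$, and $\infty$ otherwise.

We check that the hypotheses from $\mathcal D^1$ are $\beta$-safe and all others are $\alpha$-safe.

- *Pairs without arm 1.* Here $m(n)\ge n/4$, which gives (S2). Either $d=0$, or $|d|=2\xi$ and $n\le N$, in which case $n|d|\le n^\alpha$. This gives (S1).
- *The pair $\{1,b\}$ under $\mathcal D^1$.* Here $d=D$, and (S1) follows from (4). Condition (S2) follows from $n^{1-\beta}(1+\varsigma^2/(4D))\le\sqrt n/D\le M(n)$.
- *The pair $\{1,b\}$ under $\mathcal D^j$ with $j\ge2$.* If $b\ne j$, then $d=\xi$ and (S1) follows from (4). If $b=j$, then $d=-\xi$ and $n\le N$, so $n\xi\le n^\alpha$ and (S1) holds. In both cases $z(n)=\min\{n,N\}^{\alpha-1}$. Hence $n^{1-\alpha}(1+\sigma^2/z(n))\le M(n)$, which gives (S2).

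Let $H$ use the hypotheses from $\mathcal D^1$, and let $H'$ use those from $\mathcal D^2,\dots,\mathcal D^K$. If $p=q$, let both use all of them. A pair receives at most four distinct hypotheses. By Lemma 3, $H$ is a $\beta$-learner and $H'$ is an $\alpha$-learner.

**The regret.** In any of the $K$ instances, let $\mathcal G$ be the event that the first $T$ entries of every scripted-stage reward sequence pass the tests of that instance's own hypothesis. By Hoeffding's inequality,
$$\Pr(\mathcal G)\ge1-K^2T\cdot2T^{-8}\ge15/16.$$
This event is independent of the assistant's randomness.

Consider a *reference run* in which the assistant faces the scripts, followed forever. Let $Z_j$ be the number of its rounds whose slate contains $j$. We couple all runs through the assistant's randomness.

1. **Case 1: $\mathbb EZ_j\ge N/2$ for all $j\ge2$.** On $\mathcal G$, the run with $H$ on $\mathcal D^1$ equals the reference run. Its expected regret is therefore at least
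$$\tfrac{15}{16}\,D(K-1)N/2\ge\tfrac{15}{256}K\phi_{p,\beta}(N)\ge K\phi_{p,\beta}(N)/20 .$$
2. **Case 2: $\mathbb EZ_j<N/2$ for some $j\ge2$.** By Markov's inequality, $\Pr(Z_j<N)\ge1/2$. On this event and $\mathcal G$, the hypotheses from $\mathcal D^j$ neither expire nor fail a test. By induction on the rounds, the run with $H'$ on $\mathcal D^j$ equals the reference run. At least $T-N\ge T/2$ slates omit $j$, and each costs at least $2\xi$. The expected regret is at least
$$\tfrac12\cdot\tfrac{15}{16}\,T\xi\ge TN^{\alpha-1}/10 .\qquad∎$$

## B Proof of the Upper Bound

We prove Theorem 4.1. Fix a scenario of type $q=(\beta,\varsigma)\in\mathcal P$, and write
$$\varepsilon_s=\varepsilon_\beta(2^s),\qquad\bar\varepsilon=\varepsilon_\beta(N_q),\qquad L=\lceil\log_2T\rceil+1\ge6 .$$
There are at most $L$ phases. Each has at most $2K$ matches, and its tournament has depth at most $L$. Since $1/2\le\beta<1$,
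$$\varepsilon_{s-1}\le2\varepsilon_s,\qquad\sum_{r\le s}2^r\varepsilon_r\le4\cdot2^s\varepsilon_s .\tag{5}$$

Assume that $\mathcal E$ holds, and that the conclusion of Lemma 1 for type $q$ holds at $n=2^s$ for all $0\le s<L$. This fails with probability at most $4/T$, which contributes at most $8$ to the expected regret.

A pair meets at most twice per phase, so it is shown at most $4\cdot2^s$ times through phase $s$. By (1), the human's regret within a match of phase $s$ is at most $2^s\varepsilon_s/4$. The winner of a match is pulled in at least half of its rounds, so
$$\Delta_{\rm winner}\le\Delta_{\rm loser}+\varepsilon_s.\tag{6}$$

The first claim adapts the winning-set argument of Bedaywi et al. [2026] to a shrinking set of arms.

**Claim 1.** *Each $A_s$ contains an arm of gap at most $L\bar\varepsilon$. Every arm of $W_s$ has gap at most $L\bar\varepsilon+3L\varepsilon_s$.*

*Proof.* While $2^s<N_q$, the test in Step 3 includes type $q$. A removed arm has just lost a match, so Lemma 1 shows that $i^*$ is not removed. In a later phase, every removed arm has lost to $c_s$, which remains. By (6), the smallest gap in the active set grows by at most $\varepsilon_s\le\bar\varepsilon$. This proves the first statement.

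For $s\ge1$, the best arm of $A_{s-1}$ either belongs to $W_s$ or lost to $c_{s-1}\in W_s$. So $W_s$ contains an arm of gap at most $L\bar\varepsilon+2\varepsilon_s$, and this is also true for $s=0$. Applying (6) along the tournament gives $\Delta_{c_s}\le L\bar\varepsilon+(L+2)\varepsilon_s$. Every arm of $W_{s+1}$ then has gap at most
$$L\bar\varepsilon+(L+3)\varepsilon_s\le L\bar\varepsilon+3L\varepsilon_{s+1}.$$
For $W_0$, use $\varepsilon_0\ge1$. ∎

Call an arm *far* if its gap exceeds $2L\bar\varepsilon$.

**Claim 2.** *If phase $s$ ends in round $t$, then $\sum_{j\text{ far}}P_t(j)\Delta_j\le56KL\,2^s\varepsilon_s$.*

*Proof.* Every slate in phase $r$ contains an arm of $W_r$. Suppose a far arm $j$ is pulled, and its mean is $y\ge0$ below the best mean on the slate. By Claim 1,
$$\Delta_j\le2(\Delta_j-L\bar\varepsilon)\le6L\varepsilon_r+2y.$$
Within a match, the values $y$ sum to at most $2^r\varepsilon_r/4$. Each match thus contributes at most $7L2^r\varepsilon_r$. Sum over at most $2K$ matches per phase and use (5). ∎

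Let $F_s$ be the set of far arms in $A_s\setminus W_s$, so $F_0=\emptyset$. These arms survived because the human pulled them often, and Claim 2 limits how bad such arms can be.

**Claim 3.** *Suppose $F_s\ne\emptyset$, and let $n=2^{s-1}$. There is a type $p=(\alpha,\sigma)\in\mathcal P$ with $N_p>n$ such that*
$$\sum_{j\in F_s}\Delta_j\le57KL\,n\,\varepsilon_\beta(n)\,\varepsilon_\alpha(n)^2/\sigma^2 .$$

*Proof.* Let phase $s-1$ end in round $t$. The arm of $F_s$ with the smallest $P_t(j)$ was not removed, so it violates the inequality in Step 3 for some $p$ with $N_p>n$. For this $p$, every $j\in F_s$ satisfies
$$\sigma^2<P_t(j)\varepsilon_\alpha(n)^2+2\varepsilon_\alpha(n).$$
Multiply by $\Delta_j$, sum over $F_s$ and apply Claim 2:
$$\sigma^2\sum_{j\in F_s}\Delta_j\le56KL\,n\,\varepsilon_\beta(n)\varepsilon_\alpha(n)^2+2K\varepsilon_\alpha(n).$$
Since $\alpha+\beta\ge1$, we have $n\varepsilon_\beta(n)\varepsilon_\alpha(n)\ge1$, and the claim follows. ∎

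We now add up the regret. Let $T_s\le2K2^s$ be the number of rounds in phase $s$. An arm shown in this phase is in $W_s$, or is not far, or is in $F_s$. Each arm of $F_s$ plays at most one match in the phase. If the algorithm commits to a single arm, that arm has gap at most $L\bar\varepsilon$ by Claim 1. Therefore
$$R_{\rm strong}\le4LT\bar\varepsilon+6L\sum_sT_s\varepsilon_s+\sum_s2^s\sum_{j\in F_s}\Delta_j .$$

By (5), the phases with $2^s\le T/K$ contribute at most $8T\varepsilon_\beta(T/K)$ to $\sum_sT_s\varepsilon_s$. The others contribute at most $T\varepsilon_\beta(T/K)$. Since $N_q\le T/K$, the first two terms total at most
$$58LT\bar\varepsilon=O(\log^2T)\,TN_q^{\beta-1}.$$

For a phase with $F_s\ne\emptyset$, Claim 3 and the trivial bound $\sum_{j\in F_s}\Delta_j\le K$ give
$$2^s\sum_{j\in F_s}\Delta_j\le O(\log^4T)\,K\phi_{p,\beta}(2^{s-1})\le O(\log^4T)\,K\phi_{p,\beta}(N_p).$$
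Summing over at most $L$ phases proves the theorem. ∎

## C Proofs of the Corollaries

Write $x=T/K$.

*Proof of Corollary 1.* Let
$$N=\max\{x^{1/(2-\alpha)},\ (\sigma^2x)^{1/(2\alpha)}\}\in[1,x].$$
Then $K\phi_{p,\alpha}(N)=TN^{\alpha-1}=V$. Apply Theorem 4.1 with $\mathcal P=\{p\}$ and $N_p=N$, and Theorem 4.2 with $q=p$. The human in the latter does not depend on the assistant, so revealing her policy does not help. ∎

*Proof of Corollary 2.* For part 1, let $\Delta_{\min}$ be the smallest positive gap. If there is none, the regret is zero. Work on the event of Appendix B. The deadline grows polynomially in $T$, so $2L\bar\varepsilon<\Delta_{\min}$ for large $T$. Then every suboptimal arm is far, and any arm to which the algorithm commits is optimal.

Let $n=2^{s-1}$ be the least power of two with
$$3L\varepsilon_\alpha(n)<\Delta_{\min}/2\qquad\text{and}\qquad57KL\,n\,\varepsilon_\alpha(n)^3/\sigma^2<\Delta_{\min}.$$
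Since $\alpha<2/3$, we have $n=O((\log T)^{4/(2-3\alpha)})$. If phase $s$ is reached, Claims 1 and 3 show that $A_s$ contains only optimal arms. All regret therefore comes from the $O(Kn)$ earlier rounds.

For part 2, take $q=p$ in Theorem 4.2. Since $\alpha\ge2/3$, we have $\phi_{p,\alpha}(N)=N$. The instance in the first alternative then has means $(\frac12,\frac14,\dots,\frac14)$ for every $N$. For any fixed $\kappa\in(0,1)$ and $N=T^\kappa$, the first alternative fails for large $T$. Hence $R_p\ge T^{1-\kappa(1-\alpha)}/10$, and $\kappa$ can be arbitrarily small. ∎

*Proof of Corollary 3.* Write $\kappa_\alpha=(1-\rho(\alpha))/(1-\alpha)$ and $e_{\alpha\beta}=\min\{1,2\alpha+\beta-1\}$. For $N\ge1$,
$$N^{e_{\alpha\beta}}\le\phi_{(\alpha,\sigma),\beta}(N)\le N^{e_{\alpha\beta}}/\sigma^2 .$$

Suppose (3) holds. Taking $\beta=\alpha$ and using $e_{\alpha\alpha}\ge\alpha$ gives $\rho(\alpha)\ge\alpha$, so $\kappa_\alpha\in[0,1]$. Theorem 4.1 with deadlines $x^{\kappa_\alpha}$ gives the claimed rates.

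Conversely, suppose the rates are achieved. By (2), $\rho(\alpha)\ge\alpha$, so again $\kappa_\alpha\le1$. If $\kappa_\alpha=0$, then (3) is trivial. Otherwise apply Theorem 4.2 with $N=T^\kappa$ for any $0<\kappa<\kappa_\alpha$. Its second alternative fails for large $T$, so $\kappa e_{\alpha\beta}\le\rho(\beta)$. Letting $\kappa\to\kappa_\alpha$ gives (3).

Finally, suppose $\beta<\alpha$ and $\rho(\alpha)=\rho^*(\alpha)$. Then $\kappa_\alpha=\max\{\frac1{2-\alpha},\frac1{2\alpha}\}$, and (3) gives
$$\rho(\beta)\ge\min\Big\{\frac1{2-\alpha},\,1-\frac{1-\beta}{2\alpha}\Big\}>\min\Big\{\frac1{2-\beta},\,1-\frac{1-\beta}{2\beta}\Big\}=\rho^*(\beta).\qquad∎$$

*Proof of Corollary 4.* Give type $p=(1/2,\sigma)$ the deadline $N_p=\max\{\sqrt x,\sigma^4x\}$. Then $\phi_{p,1/2}(N_p)=\sqrt x$ and $T/\sqrt{N_p}=U_\sigma\ge\sqrt{KT}$. Theorem 4.1 gives the upper bound.

For the converse, let $N=(21\Lambda)^2N_p$, so that $K\phi_{p,1/2}(N)\ge21\Lambda\sqrt{KT}$. If $N\le T/2$, the first alternative of Theorem 4.2 with $q=(1/2,1/4)$ fails, and $R_p(\pi)\ge T/(10\sqrt N)$. If $N>T/2$, then (2) gives $R_p(\pi)\ge\sqrt{KT}/20\ge T/(20\sqrt N)$. In both cases $R_p(\pi)\ge U_\sigma/(420\Lambda)$. ∎
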